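# Unconditionally Secure Learning for Max–Min Fair Multi-Agent Bandits at Near-Linear Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents who must learn a max–min fair assignment to $N$ arms while observing only their own rewards and collisions. Published regret bounds are at least quadratic in $N$, and no published algorithm limits what a cheating agent can learn about the others. We show that near-linear cost and unconditional privacy can be achieved together. Our algorithm needs no identities, keys, shared randomness or computational assumptions. A coalition of up to 99% of the agents may lie, jam, probe and impersonate. Up to statistical error $\delta$, it learns only what a trusted mediator would tell it, namely its own arms. When all agents follow the protocol, the regret is
$$O\big(Nf(\log T)\log T\big)+N\operatorname{polylog}(N\log T/\delta)$$
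for any nondecreasing diverging $f$, with constants independent of $N$. Each allocation is computed in $\widetilde O(N)$ slots, and $\Omega(N/\log N)$ slots are necessary even without privacy. At polynomial cost, the guarantee extends to coalitions of all agents but one. It becomes impossible if agents can listen to an arm without occupying it.

## 1 Introduction

Wireless users who share channels, or jobs that share servers, often have to learn the value of each resource by trying it. The multi-agent bandit model describes this situation. In each slot every agent may pull an arm, and agents who pull the same arm collide and earn nothing. Under the max–min criterion, the agents seek the assignment that is best for the worst-off agent.

Leshem [22] asked for a learning rule that scales well with the number of agents and does not make them surrender their rewards. His algorithm keeps every estimate local and coordinates through threshold tests, with a stated regret of $O(N^3f(\log T)\log T)$.

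Keeping estimates local does not bound what others can infer. The threshold tests, for example, reveal the estimate of the worst-off agent with growing precision. Moreover, an agent who wants information need not follow the protocol. Collisions carry no sender address, so that agent can also pose as another.

This paper asks whether collisions alone can replace a trusted mediator, even when most agents cheat, and how many slots this takes. We show that they can. Up to logarithmic factors, it takes as long as sampling every arm once.

The reason is that an agent can observe an arm only by pulling it. Every observation therefore disturbs the agent observed, and a collision can be created but never erased. From these two facts we build authentication, secrecy and oblivious transfer.

### 1.1 Prior work on fair learning and secure computation

Bistritz et al. [4] introduced max–min fair bandits and obtained near-logarithmic regret with exponential dependence on $N$. Wang, Zhang and Li [28] obtained $O(N^2\log T/\Delta)$ for $N$ arms and gap $\Delta$, without a privacy guarantee. Collisions have served as messages since [6]. Work on selfish players [7] and on jammers [23] protects rewards, not secrets. Hannun et al. [17] apply secure computation to bandits over an ordinary network.

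The cutting-plane protocol of Blikstad et al. [5] finds a bipartite matching with $\widetilde O(N)$ bits. It can be run over collisions, which gives near-linear coordination, but it publishes edges of the preference graph. Load-balanced secure computation by committees is developed in [15] and, for parallel programs, in [8]. We follow that architecture. Both works assume secure channels and a large honest majority, and we have neither. On an ordinary network without authentication, an adversary can split the parties into separate executions [2].

Our primitives also have ancestors. The authenticated bit is an integrity code [11], and the key exchange adapts Alpern and Schneider [1]. A collision between two parties is an AND gate, which Kilian [20] proved complete for two-party computation. Our oblivious transfer uses the set-splitting and XOR techniques of [14]. We prove it directly because it must withstand outsiders and must never deliver a wrong bit between honest agents.

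### 1.2 Contributions and limitations

Theorem 3.1 gives a protocol that computes a max–min allocation securely from collisions alone. It takes $\widetilde O(N)$ slots when a constant fraction of the agents is honest. Theorem 4.1 turns it into a learning algorithm whose leading regret term is linear in $N$.

Standard security with abort would not suffice here, because outputs are *played*. A coalition could stop everyone except a chosen victim and then probe for the victim's arm. We prevent this by using the random ordering of the agents as a secret shuffle.

Section 5 shows that the dependence on $N$ is optimal up to logarithmic factors, and that the restriction to collision feedback is needed. Appendix A shows that the auction of [22], with ties broken by arm index, can take exponential time. Its cubic bound therefore does not hold for that rule.

There are four main limitations.

- The coalition is fixed in advance.
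- Cheaters can misreport their own rewards and can deny service. A single agent can already make the max–min utility zero by colliding, so regret is bounded only for runs without deviation.
- The polylogarithmic factors are large, and the protocol is not proposed for practical use.
- We do not optimize the dependence on the gap. For $\Delta\ll1/N$ the bound of [28] is better.

## 2 The fair bandit problem with cheating agents

There are $N\ge2$ agents and $N$ commonly numbered arms, and slots are synchronized. The agents know $N$, run the same program with private coins, and have no identifiers. As in the protocols of [22], an agent either pulls one arm or stays idle. An idle agent observes nothing and earns $0$.

Agent $n$, when alone on arm $m$, receives an independent reward in $(0,B]$ from a fixed distribution with mean $R_{n,m}$. Colliding agents receive $0$, so they detect the collision. The bound $B$ is unknown. Logarithms are to base 2.

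For a permutation $\pi$, put $\rho(\pi)=\min_nR_{n,\pi(n)}$ and $\rho^*=\max_\pi\rho(\pi)$. We assume that some permutation is suboptimal, and let $\Delta$ be the least positive value of $\rho^*-\rho(\pi)$. Let $U_n(t)$ equal $R_{n,m}$ if agent $n$ is alone on arm $m$ in slot $t$, and $0$ otherwise. The regret is
$$\operatorname{Reg}(T)=\mathbb E\sum_{t\le T}\big(\rho^*-\min_nU_n(t)\big).$$

**The coalition.** The protocol has a parameter $h\in[N]$. A fixed set of at most $N-h$ agents forms a coalition, and the others are *honest*. The coalition has unlimited computing power and free internal communication. We even let it pull any set of arms in each slot. For each arm it pulls, it learns whether an honest agent pulled that arm. It observes nothing on other arms. Its own reward samples count as part of its private randomness.

**The allocation rule.** For an integer matrix $X$, let $A(X)$ be the set of its max–min optimal permutations. Let $W$ be the least power of two with $W\ge100N^2$. Give the pairs $(n,m)$ independent uniform weights in $[W]$, and redraw until one member of $A(X)$ is strictly lightest. Call that member $\Phi(X)$. By the isolation lemma [25], each draw succeeds with probability at least $0.99$. The law of $\Phi$ commutes with permutations of the rows.

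**Definition 2.1 (Mediator).** Each honest agent holds its row of $X$. A *query* has three steps.

1. The coalition submits a row for each of its members.
2. The mediator draws $\pi=\Phi(X)$ and tells the coalition the arms of its members.
3. The coalition names a subset $V$ of the remaining arms. Honest agent $n$ outputs $\pi(n)$ if $\pi(n)\in V$, and $\bot$ otherwise.

A protocol is *$\varepsilon$-secure* if every coalition strategy has a simulator with the following property. The simulator makes one query and has no other access to the honest rows. For all honest rows, the real and simulated laws of the pair (coalition's view, honest outputs) are within $\varepsilon$ in total variation.

When honest agents later play their outputs, they occupy exactly $V$. Probing them therefore reveals nothing further.

## 3 Learning the allocation securely

The algorithm is built from *sessions*. A session consists of ordering, exploration, matching and a closing roll call. Exploration gives each agent a row of $b$-bit integers, and is omitted if the rows are known in advance.

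**Theorem 3.1 (Secure allocation).** There is an absolute constant $c$ with the following property. For $b,\kappa\ge1$, put
$$\Lambda=\frac Nh(\log N+b+\kappa).$$
Apart from exploration, a session lasts a fixed number of slots, at most $N\Lambda^c$, and satisfies:

(a) If nobody deviates, then either the outputs form a member of $A(X)$ or all agents output $\bot$. The latter has probability at most $2^{-\kappa}$.

(b) The session is $2^{-\kappa}$-secure against every coalition of at most $N-h$ agents.

The proof occupies this section. Put $\sigma=\lceil C'(\log N+b+\kappa)\rceil$ for a large absolute constant $C'$. Call a quantity *small* if it is at most $(\sigma N/h)^{O(1)}$, and a probability *negligible* if it is at most $(N\sigma)^{O(1)}2^{-\sigma}$. All exponents are absolute. It suffices to obtain length $N\cdot\text{small}$ and negligible error.

An agent is *live* until it detects a fault, and then it is *halted* for the rest of the session. A halted agent never uses its row again and outputs $\bot$.

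### 3.1 Ordering the agents

For $N\sigma$ slots the agents play musical chairs [26]. An unranked agent pulls a uniformly random arm. If it has no collision, it takes the number of that arm as its *rank* and stays there. Agents still unranked at the end halt, and act only in roll calls.

A *roll call* follows, modeled on the termination check of [22]. For $N$ slots, each live agent pulls the arm of its rank, while each halted agent pulls arms $1,\dots,N$ in turn. A live agent that has a collision halts. Thus, if one honest agent enters a roll call halted, all honest agents leave it halted.

**Lemma 3.2 (Ordering).**

(i) If some honest agent is live after the roll call, then all honest agents have ranks, and these are distinct.

(ii) In that case, condition on the coalition's view and on the set of honest ranks with their live or halted status. The bijection from honest agents to these ranks is uniform, whatever the rows are.

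(iii) If nobody deviates, all agents are live except with negligible probability.

*Proof.* A ranked honest agent keeps its arm occupied, so no other honest agent takes the same rank. Together with the roll call, this gives (i). The honest agents run the same program without using their rows, and permuting them does not change the coalition's feedback. This gives (ii). Without deviation, an unranked agent succeeds in each slot with probability at least $1/N$. So the probability that anyone remains unranked is at most $Ne^{-\sigma}$. ∎

In case (i), the number of ranks not held by honest agents equals the size of the coalition. We regard those ranks as belonging to it.

### 3.2 Exploration phase

Exploration lasts $N\ell$ slots. In slot $t$, the agent of rank $i$ pulls arm $i+t$ modulo $N$. An agent that has a collision halts but completes this schedule. Any other agent obtains $\ell$ samples of every arm, with averages $\widehat R_{n,m}$. For a precision parameter $q$, its row is
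$$X_{n,m}=\min\{\lfloor q\widehat R_{n,m}\rfloor,\ q^2\}.$$

We regard the samples as drawn before the session begins. The rows are then fixed, even for agents who halt, and are independent of the ranks. Actions and halts during exploration depend only on the ranks and on the coalition's pulls.

### 3.3 Secure links from collisions

A *link* between ranks $i$ and $j$ runs on arm $\min\{i,j\}$ in prescribed slots. Simultaneous links have disjoint endpoints, so they use different arms. Agents without a link stay idle. **A halted agent pulls in every slot of its links.** This stops the coalition from speaking in its name.

**Open bit.** Use two slots, numbered $0$ and $1$. To send $x$, the sender pulls in slot $x$. The receiver pulls in both. If it has exactly one collision, it reads the number of that slot. Otherwise it halts. The coalition cannot erase a collision, so between honest agents the receiver either gets the correct bit or halts. It always halts if the sender is halted.

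**Secret bit.** Run $\sigma$ rounds of two slots. In each round, each endpoint pulls in one uniformly chosen slot. A round is *quiet* for an endpoint that had no collision in it. The endpoints exchange their lists of quiet rounds by open bits. They select the first round that was quiet for both, and halt if there is none. In that round they used different slots, so both know the sender's slot $x$. The sender transmits its message XOR $x$ as an open bit.

**Oblivious transfer.** The sender $S$ holds bits $\mu_0,\mu_1$. The receiver $R$ holds a bit $\beta$ and should learn only $\mu_\beta$, while $S$ learns nothing. Let $g=\Theta(\sigma)$ be a sufficiently large multiple of $100$.

1. Run $g^2$ blocks of $g$ two-slot rounds. In each round, $S$ pulls in a uniform slot $x$. Independently, $R$ pulls in a random set $Y$ of slots, where $\emptyset,\{0\},\{1\},\{0,1\}$ have probabilities $\frac38,\frac14,\frac14,\frac18$. A round that is quiet for $R$ is *read* if $|Y|=1$, since $x$ must be the other slot. It is *blank* if $Y=\emptyset$.

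2. After all rounds, $S$ halts if some block had more than $0.39g$ non-quiet rounds. $R$ halts in any of these cases:
   - a round with $Y=\{0,1\}$ was quiet;
   - more than $\frac38g^3+\frac1{16}g^2$ rounds were non-quiet;
   - some block has fewer than $0.22g$ read rounds or fewer than $0.22g$ blank rounds.

3. For each block $j$, $R$ draws a uniform bit $\beta_j$. It picks a uniform set $I_{j,\beta_j}$ of $0.22g$ read rounds and a uniform set $I_{j,1-\beta_j}$ of $0.22g$ blank rounds. By secret bits it sends all pairs $(I_{j,0},I_{j,1})$ and $\gamma=\beta\oplus\bigoplus_j\beta_j$.

4. $S$ halts unless each pair consists of disjoint sets of $0.22g$ rounds of that block that were quiet for $S$. Let $u_{j,i}$ be the XOR of the bits $x$ over $I_{j,i}$, and let $d=\mu_0\oplus\mu_1$. By secret bits $S$ sends
$$e_j=d\oplus u_{j,0}\oplus u_{j,1}\quad\text{for all }j,\qquad z=\mu_0\oplus\gamma d\oplus\bigoplus_ju_{j,0}.$$

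5. Let $v_j$ be the XOR of the bits read in $I_{j,\beta_j}$. $R$ outputs $z\oplus\bigoplus_j(v_j\oplus\beta_je_j)$.

For any bits $\beta_j$ we have $u_{j,\beta_j}\oplus\beta_je_j=u_{j,0}\oplus\beta_jd$. Hence
$$z\oplus\bigoplus_j(u_{j,\beta_j}\oplus\beta_je_j)=\mu_\beta,\qquad\text{where }\beta=\gamma\oplus\bigoplus_j\beta_j.\tag{1}$$

In an *ideal link*, a trusted party carries out the secret bit or the oblivious transfer. The coalition learns only the output due to an endpoint it controls, and it may halt honest endpoints. If an honest sender halts, so does an honest receiver.

**Lemma 3.3 (Links).** Both protocols take $\sigma^{O(1)}$ slots. Each can be simulated from its ideal link, without rewinding, with negligible error. Between honest agents they never deliver a wrong bit. Without deviation, live endpoints halt with negligible probability.

*Proof.* Without deviation, a secret bit fails with probability $2^{-\sigma}$. A round of the transfer is read, blank or non-quiet with probabilities $\frac14,\frac38,\frac38$. By Hoeffding's inequality, the tests fail with probability $2^{-\Omega(g)}$.

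*Secret bit.* If one endpoint belongs to the coalition, the simulator runs the honest endpoint. It either receives the message from the ideal link or extracts it. Suppose both endpoints are honest. In the selected round, each slot held one honest agent who had no collision. So the coalition pulled in neither slot. Exchanging the endpoints' choices in that round flips $x$ and changes nobody's feedback before the final bit. Thus $x$ is a uniform pad, and the simulator can use a dummy message.

*Transfer between honest agents.* A read bit is correct whatever the coalition does, so (1) shows that any output is correct. The inputs affect only the contents of secret bits, and they affect no test. The simulator uses dummy inputs.

*Cheating receiver.* Call a round *probed* if $R$ pulls in it. The first pull of a round is made with no information about $x$, so it collides with probability $\frac12$. Score $-1$ if it collides, $+1$ if it does not, and $0$ for an unprobed round. By Azuma's inequality, a block scores at least $0.05g$ with probability at most $e^{-g/800}$.

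Exclude this event for all blocks. If $S$ does not halt, each block has at most $0.39g$ negative scores. It therefore has fewer than $0.44g$ quiet probed rounds. So one of its two sets contains an unprobed round. Define $\beta_j$ so that $I_{j,1-\beta_j}$ is such a set.

The bits $x$ of unprobed rounds are independent and uniform given the coalition's view. Hence so are the $e_j$, even given all the $u_{j,\beta_j}$. The simulator runs $S$ through its tests, and then requests $\mu_\beta$ for $\beta=\gamma\oplus\bigoplus_j\beta_j$. It sends uniform bits $e_j$ and determines $z$ from (1).

*Cheating sender.* Call a block *clean* if $S$ pulled exactly once in each of its quiet rounds. We first show that, except with negligible probability, either $R$ halts or some block is clean.

Fix the coalition's coins and all randomness outside this link. Before a round, let $Z$ be the set of slots in which $S$ would pull if it met no collision in that round. The round is quiet exactly when $Z\cap Y=\emptyset$. It is therefore non-quiet with conditional probability $0$, $\frac38$ or $\frac58$, according as $|Z|$ is $0$, $1$ or $2$.

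Each round with $Z=\emptyset$ makes $R$ halt with probability $\frac18$. So $R$ survives more than $g^2/8$ such rounds with probability at most $(7/8)^{g^2/8}$. Suppose there are at most $g^2/8$ of them and no block is clean. Then at least $7g^2/8$ rounds have $|Z|=2$, and the conditional probabilities sum to at least
$$\tfrac38g^3+\tfrac14\cdot\tfrac78g^2-\tfrac38\cdot\tfrac18g^2=\tfrac38g^3+\tfrac{11}{64}g^2.$$
Passing the count test then requires a martingale deviation of more than $g^2/16$ in $g^3$ steps. This has probability at most $e^{-g/128}$.

Now suppose $R$ passes its tests and the set $J$ of clean blocks is nonempty. Condition on the coalition's view of the rounds, on all of $R$'s data outside $J$, and on the number of read rounds in each clean block. In a quiet round with $|Z|=1$, the odds of read against blank are $2:3$, whatever $Z$ is. So the read rounds of a clean block form a uniform subset of its quiet rounds of the given size.

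It follows that $(I_{j,0},I_{j,1})$ is independent of $\beta_j$ for $j\in J$. Hence $\gamma$ is uniform, and the coalition's view does not depend on $\beta$. Given that view, the bits $(\beta_j)_{j\in J}$ are uniform subject to
$$\bigoplus_{j\in J}\beta_j=\beta\oplus\gamma\oplus\bigoplus_{j\notin J}\beta_j.$$

For $j\in J$, the pulls of $S$ define $u_{j,0}$ and $u_{j,1}$. Put $d_j=e_j\oplus u_{j,0}\oplus u_{j,1}$. The output of $R$ is $a\oplus\bigoplus_{j\in J}\beta_jd_j$, where $a$ is determined by the view and by the data outside $J$.

The simulator runs $R$ with a dummy choice. If the $d_j$ are all equal, the output is a known function of $\beta$, and the simulator submits its two values. Otherwise the output is uniform for either $\beta$, and the simulator submits two copies of a uniform bit. ∎

### 3.4 Implementing the matching phase

We use three published results.

**Fact 1 (Ishai, Prabhakaran and Sahai [18]).** Any $r$ parties can evaluate a randomized circuit of size $D$, with private inputs and outputs, by a fixed sequence of $(rD\sigma)^{O(1)}$ secret bits and oblivious transfers. Against any fixed coalition, the protocol is simulated without rewinding, with error $2^{-\sigma}$, from a trusted party. That party gives the coalition its outputs and then lets it choose which honest parties receive theirs. Without deviation, the protocol aborts with probability at most $2^{-\sigma}$ and never returns a wrong value.

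Broadcast in this protocol is replaced by echoing with abort [16]. Wrong values do not arise without deviation because the compiler then merely emulates one error-free protocol (BGW) inside another (GMW).

**Fact 2 (Recursive Path ORAM [27]).** Consider a memory with $\omega$-bit words and addresses, initially zero. A randomized client with $(\omega\sigma)^{O(1)}$ bits of state can serve each request by a fixed number $(\omega\sigma)^{O(1)}$ of gates and physical accesses. For every fixed sequence of $n$ requests, the answers are correct unless an overflow is flagged, which has probability at most $n2^{-\sigma}$. The physical addresses are within distance $n2^{-\sigma}$ of a law that does not depend on the requests.

No initialization pass is needed: the tree starts empty, and a block's position is drawn at its first access.

**Fact 3 (van den Brand et al. [9, Theorem 1.2]).** On a graph with $n$ vertices, $m$ edges and polynomially bounded integer costs and capacities, a randomized parallel random-access machine (PRAM) finds a minimum-cost maximum flow with high probability, in $\widetilde O(m+n^{1.5})$ work and $\widetilde O(\sqrt n)$ depth.

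By a *program* we mean a randomized PRAM with $N$ processors, words and addresses of $\sigma^{O(1)}$ bits, and $N\sigma^{O(1)}$ steps. Processor $p$ receives the row of rank $p$ and returns one word.

**Lemma 3.4 (The program).** Some program always outputs either a member of $A(X)$ or $\bot$, and its output is within negligible distance of $\Phi(X)$.

*Proof.* Let $G_\tau$ be the bipartite graph of pairs with $X_{n,m}\ge\tau$. Scheduled on $N$ processors, Fact 3 finds a minimum-cost maximum matching of $G_\tau$ in $\widetilde O(N)$ steps. Run it $O(\sigma)$ times with a time limit and keep the best valid matching. This fails with negligible probability.

Bisection with $b$ such computations finds the largest $\tau$ for which $G_\tau$ has a perfect matching. These perfect matchings form $A(X)$. Draw weights $w$ and find a lightest one, $\pi$. It is the unique lightest exactly when it is also optimal for the costs $(N+1)w_e+\mathbf 1[e\in\pi]$. Test this, and try up to $\sigma$ draws.

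Finally, verify the answer deterministically. Check that $\pi$ is a perfect matching of $G_\tau$. Compute a matching of $G_{\tau+1}$ as above, and check that it is not perfect and has no augmenting path. The search for such a path takes $O(N\log N)$ steps when the processors scan one row at a time. Output $\bot$ if any stage fails. ∎

A *call* is one run of Fact 1 over our links. It begins with each participant sending a dummy secret bit to every other. So if one honest participant is already halted, all of them halt before using their inputs.

Halting during a call gives the coalition no additional information. Until it halts, an honest agent behaves as in a run without halts. The coalition could therefore obtain the same view by discarding what halted agents would have sent. By Lemma 3.3, Fact 1 and composition [10], we may treat all links and calls as ideal, at a negligible cost in error.

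**Choosing committees.** Let $s=\lceil\sigma N/h\rceil$, and let $F$ be the binary field of degree $s\lceil\log N\rceil+\sigma$. Each rank $i$ draws a uniform $y_i\in\mathbb Z_N^s$ and encodes it in $F$. Field elements are decoded by a fixed map onto $\mathbb Z_N^s$.

1. For every ordered pair $(i,j)$, a call takes $y_i$ and draws uniform $\alpha,\alpha'\in F$. It gives $(\alpha,\alpha')$ to $j$ and the tag $\alpha y_i+\alpha'$ to $i$.
2. After all these calls, $i$ sends $y_i$ and its tag to $j$, who halts if they do not match. Each live agent adds all $N$ vectors to obtain a seed $(t_1,\dots,t_s)$.
3. All pairs exchange seeds, and halt on any difference.

A round-robin tournament schedules these steps in $N\cdot\text{small}$ slots. The seed defines the committees
$$C_p=\{p,\ p+t_1,\dots,p+t_s\}\subseteq\mathbb Z_N,$$
and these determine the rest of the schedule. Each rank lies in at most $s+1$ committees. A halted agent that has a seed follows its schedule. One that has none idles until the closing roll call.

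**Lemma 3.5 (Committees).** If an honest agent is live after step 3, all honest agents hold the same seed. The probability that some honest agent is live and some committee has no honest member is negligible.

*Proof.* The live agent has received every honest agent's seed, which proves the first claim. Fix an honest rank $j$. Opening a different value to $j$ succeeds with probability at most $1/|F|$. Otherwise its seed is the sum of $y_j$ and the values committed to it in step 1. Those values are independent of $y_j$, so the sum is uniform. For a uniform seed, some committee misses all honest ranks with probability at most $N(1-h/N)^s\le Ne^{-\sigma}$. ∎

The first claim ensures that, while any honest agent is live, all honest agents follow one schedule, as Section 3.3 requires.

**Lemma 3.6 (Running a program).** Suppose all honest agents have distinct ranks. Any program can be executed in $N\cdot\text{small}$ slots so that:

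(a) Without deviation, the live agents receive their outputs from one common run of the program. All agents are live except with negligible probability.

(b) With negligible error, the execution can be simulated in the following experiment. The coalition supplies rows for its ranks and receives their outputs. It then chooses the set $Q$ of honest ranks that stay live and receive theirs.

*Proof.* Choose committees as above. This uses no rows, so the simulator runs it itself. If all honest agents halt, nothing further depends on their rows. Otherwise we may assume that every committee has an honest member.

*Sealed bits.* We use the manipulation-detection code of [13]. To *seal* a bit $z$ in a committee, a call draws a uniform $r\in\mathbb F_{2^\sigma}$ and gives the members uniform additive shares of
$$(z,\ r,\ r^3+rz).$$
A call that uses a sealed bit adds the shares and checks this form. If the check fails, it outputs nothing and its participants halt.

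Suppose a fixed nonzero offset $(\epsilon_1,\epsilon_2,\epsilon_3)$ is added. Passing the check requires
$$(r+\epsilon_2)^3+(r+\epsilon_2)(z+\epsilon_1)=r^3+rz+\epsilon_3.$$
This equation in $r$ is quadratic if $\epsilon_2\ne0$, linear if $\epsilon_2=0\ne\epsilon_1$, and false otherwise. So it holds with probability at most $2^{1-\sigma}$.

*Circuits.* Call a layered randomized circuit *narrow* if it has $N\sigma^{O(1)}$ wires per layer and fan-in and fan-out at most two. Distribute the wires of each layer evenly among the committees, as sealed bits. A gate is one call among at most three committees, which reseals the result with fresh randomness.

Each call shares participants with a small number of other calls in its layer. Greedy coloring therefore splits the layer into a small number of classes of disjoint calls. The calls in a class run simultaneously. So a whole layer takes a small number of slots.

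*Local memory.* Each committee keeps an array of sealed bits. To access it, a call opens a sealed address to the members, who read or replace their shares of that cell. Each access also seals a fresh zero, which serves as the content if the address is new. On this array the committee runs Fact 2, with the client state on sealed wires. The schedule of links does not depend on the addresses.

*Shared memory.* We hash the program's memory across the committees, as in [24]. Identify addresses with elements of a binary field. The hash is a uniformly random polynomial of degree less than $\sigma$, truncated to $\lfloor\log N\rfloor$ bits and kept sealed. For a fixed set of at most $N$ addresses, some committee receives $\sigma$ or more with probability at most
$$N\binom N\sigma(2/N)^\sigma\le N2^\sigma/\sigma!\le N2^{-\sigma}.$$

Treat reads and writes in alternate steps. In each step, a narrow circuit of depth $\sigma^{O(1)}$ executes the processors' instructions and routes their requests by sorting networks [3]. It sorts by address and keeps one request per address. It then adds $\sigma$ dummy requests per committee, sorts by committee with real requests first, and extracts the first $\sigma$ for each. Every committee serves exactly $\sigma$ requests. The answers return through the reversed networks and are copied to duplicate requests.

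A dropped real request, or an overflow in Fact 2, sets a sealed flag.

*Input and output.* Before the program starts, each rank $p$ seals its $Nb$ input bits in $C_p$, where they are read at fixed addresses. At the end, a call opens output $p$ to rank $p$ alone, or halts it if the flag is set. The total length is $N\cdot\text{small}$. Without deviation, no link or call errs and every memory failure is flagged. Halts and flags have negligible probability. This proves (a).

*Simulation.* The coalition's shares of any sealed bit are uniform and independent of the triple, because an honest member holds one share. When the coalition submits shares, its offset is the difference between their sum and the sum it should have submitted.

Modify the experiment so that a call rejects exactly when an offset is nonzero. In the modified experiment, the coalition's view is independent of all the values $r$. A union bound over the checks shows that the two experiments differ with negligible probability.

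In the modified experiment, the simulator can predict every halt. A call succeeds only if all its honest participants are live and all offsets vanish. By induction, every successful call then has the value it would have in an undisturbed run. That run uses the honest rows and the rows sealed by the coalition, with zeros for missing bits.

So the coalition sees only uniform shares, some physical addresses, and its own outputs. All rows are fixed before the hash and the coins of Fact 2 are drawn. Condition on the rows and on the program's coins. The hashing bound then applies to every step. Conditioning also on the hash fixes each committee's requests, so Fact 2 applies. Up to negligible error, no flag is raised and the addresses have a fixed law, independent of the rows and the outputs.

The simulator samples the shares and the addresses itself, and obtains the coalition's outputs from the experiment. It lets $Q$ be the set of honest ranks still live. ∎

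The matching phase runs the program of Lemma 3.4 by Lemma 3.6. An agent that receives $\bot$ halts.

### 3.5 Closing the session and exploitation

The session ends with a second roll call. Agents still live output their arms, and the others output $\bot$. During exploitation, an agent pulls its output arm if it has one and idles otherwise.

*Proof of Theorem 3.1.* The length is $N\cdot\text{small}$, which is at most $N\Lambda^c$. Without deviation, the closing roll call leaves either all agents live or none. So (a) follows from Lemmas 3.2, 3.4 and 3.6(a).

For (b), the simulator runs ordering and exploration with dummy honest agents. If none remains live, it finishes the session without any rows and names $V=\emptyset$. Otherwise it runs the simulator of Lemma 3.6, forwarding the coalition's rows to the mediator and returning the answer. By Lemma 3.4, replacing the program by $\Phi$ costs negligible error.

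It then simulates the closing roll call, which depends only on ranks and status. Let $Q$ be the final set of live honest ranks. The simulator names a uniformly random set $V$ of $|Q|$ arms among those not given to the coalition.

It remains to compare the honest outputs. Let $\psi$ be the bijection from honest agents to honest ranks. Since $\Phi$ commutes with row permutations, applying it to the matrix indexed by ranks has the same law as drawing $\pi=\Phi(X)$ and relabeling. Thus the view, $Q$ and $\pi$ can all be generated without consulting $\psi$.

By Lemma 3.2(ii), $\psi$ is still uniform given these. So the agents who output an arm, namely $\psi^{-1}(Q)$, form a uniform set of $|Q|$ honest agents. This is also the law of $\pi^{-1}(V)$. ∎

## 4 Regret and privacy analysis

Fix $\delta\in(0,1)$ and a nondecreasing $f:[0,\infty)\to[1,\infty)$. For $k=0,1,\dots$ define
$$T_k=N^{2^k},\qquad q_k=\lceil\log T_k\rceil,\qquad \ell_k=\big\lceil f(\tfrac12\log T_k)\log T_k\big\rceil,$$
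$$b_k=\lceil\log(q_k^2+1)\rceil,\qquad\kappa_k=\lceil\log(1/\delta)+k+2+c\log q_k\rceil.$$

**Algorithm 1.** In epoch $k$, each agent does the following.

1. Discard all earlier data. Run a session with parameters $\ell_k,q_k,b_k,\kappa_k$.
2. If the output was $\bot$, run a fresh session with $q_k\kappa_k$ in place of $\kappa_k$. Otherwise, spend the slots of that session on the output arm, except in its first roll call. There, scan the arms as a halted agent would.
3. Exploit for $T_k$ slots.

The second session is expensive but rarely needed. It makes failure polynomially unlikely in $T_k$ without paying a power of $\log T_k$ in every epoch.

**Theorem 4.1 (Main theorem).** Suppose $f$ eventually reaches $32B^2/\Delta^2$, as every diverging $f$ does.

(a) If nobody deviates, then for all $T\ge N$,
$$\operatorname{Reg}(T)\le C_0+CBN\left[f(\log T)\log T+\Big(\frac Nh\log\frac{N\log T}{\delta}\Big)^{c+1}\right].$$
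Here $C$ is absolute, and $C_0$ depends only on $B,\Delta,f,\delta$.

(b) Let any coalition of at most $N-h$ agents behave arbitrarily. Its view over the infinite horizon, jointly with all honest outputs, can be simulated within total variation distance $\delta$. The simulator makes at most two mediator queries per epoch, each on freshly sampled honest rows, and has no other access to the honest rewards. By time $T\ge N$ it makes at most $2\log(4\log T)$ queries.

In particular, a single cheater's view by time $T$ can be generated, up to error $\delta$, from $O(\log N\log\log T)$ bits of mediator answers.

Epoch lengths are deterministic. If $K$ is the last epoch begun by time $T\ge N$, then $T_K\le T^2$. Hence
$$K+1\le\log(4\log T),\qquad\sum_{k\le K}\ell_k\le8f(\log T)\log T.\tag{2}$$

### 4.1 Exploration errors

Call epoch $k$ *late* if $q_k\ge\max\{B,4/\Delta\}$ and $f(\frac12\log T_k)\ge32B^2/\Delta^2$.

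**Lemma 4.2.** In a session of a late epoch, every member of $A(X)$ is optimal for the true means, except with probability $2T_k^{-2}$.

*Proof.* By Hoeffding's inequality, some average errs by at least $\Delta/4$ with probability at most
$$2N^2\exp\big(-\ell_k\Delta^2/(8B^2)\big)\le2N^2T_k^{-4}\le2T_k^{-2}.$$
No entry is clipped, since $q_k\ge B$. So outside this event, $|X_{n,m}/q_k-R_{n,m}|<\Delta/2$ for all $n,m$. Every $\pi\in A(X)$ then has $\rho(\pi)>\rho^*-\Delta$, and is optimal. ∎

### 4.2 Regret computation

An epoch that is not late has $T_k$ bounded in terms of $B,\Delta,f$. This bounds $N$ and $k$ as well. All such epochs together therefore contribute at most a constant $C_0(B,\Delta,f,\delta)$.

Consider a late epoch. Let $\Lambda_k=\frac Nh(\log N+b_k+\kappa_k)$ and $L_k=N\ell_k+N\Lambda_k^c$. The first session lasts at most $L_k$ slots and the second at most $q_k^cL_k$. Each slot costs between $0$ and $B$. The expected number of slots with positive cost is at most the sum of four terms.

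- The first session and the scan in step 2 contribute $L_k+N$.
- The second session is needed with probability at most $2^{-\kappa_k}\le q_k^{-c}$, so it contributes $L_k$.
- A suboptimal allocation from the first session contributes $2T_k^{-2}(q_k^cL_k+T_k)$.
- A failed or suboptimal second session contributes $(2^{-q_k\kappa_k}+2T_k^{-2})T_k\le3$.

Since $q_k^c/T_k^2$ is bounded, the epoch costs $O(BL_k)$. For $k\le K$ we have $\Lambda_k=O\big(\frac Nh\log\frac{N\log T}\delta\big)$. Summing with (2) proves Theorem 4.1(a). ∎

### 4.3 Privacy across epochs

Replace the sessions by their simulations, one at a time. Theorem 3.1(b) holds for all fixed rows, so it also holds for sampled rows. After a first session, the simulator knows the set $V$ of arms occupied by honest agents.

If $V=\emptyset$, all honest agents join the second session, and Theorem 3.1(b) applies again. If $V\ne\emptyset$, some honest agent scans in the first roll call. Every honest participant then halts before using a row. The simulator reproduces this case exactly, with dummy participants and dummy agents on the arms of $V$.

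Feedback during exploitation depends only on the occupied set, and no honest state passes to the next epoch. The total error is at most $\sum_k2\cdot2^{-\kappa_k}\le\delta$, and (2) bounds the number of queries. This proves Theorem 4.1(b). ∎

### 4.4 Concrete schedules

Take $h=\lceil N/100\rceil$ and fix $\delta$. The schedule $f(x)=\log(2+x)$ needs no knowledge of the instance and gives
$$\operatorname{Reg}(T)=O_{B,\Delta}\big(N\log T\log\log T+N\operatorname{polylog}N\big).$$
As in [22], a slowly growing $f$ makes the transient $C_0$ very large when $\Delta$ is small.

If $B/\Delta$ is known, the constant $f=32B^2/\Delta^2$ is allowed. The regret is then $O_{B,\Delta}(N\log T+N\operatorname{polylog}N)$.

Taking $h=1$ protects each agent against all the others. It changes only the additive term, which becomes polynomial in $N$.

## 5 Lower bounds

The term $N\log T$ is unavoidable even for a central planner. Give agents $2,\dots,N$ reward $1$ on every arm. Give agent 1 rewards in $\{\frac12,1\}$, with mean $\frac34$ on one arm and $\frac58$ on the others. This is an $N$-armed bandit, so every consistent policy has regret $\Omega(N\log T)$ [21]. The coordination cost is also nearly optimal.

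**Proposition 5.1.** Suppose the agents know their rows, which have entries in $\{0,1\}$. Any protocol that outputs a member of $A(X)$ with probability at least $2/3$ needs $\Omega(N/\log N)$ slots. This holds even with identifiers, shared randomness and no privacy requirement.

*Proof.* Alice and Bob hold sets $D,E\subseteq\{2,\dots,N\}$. Agent 1 has entry 1 exactly on $D$. Agent $j\ge2$ has entry 1 on arm $j$, and also on arm 1 if $j\in E$. The max–min value is 1 exactly when $D\cap E\neq\emptyset$.

Alice simulates agent 1 and Bob simulates the rest. In each slot she sends her action and he returns her collision bit. At the end, they check with $O(\log N)$ bits whether the outputs form a permutation of value 1. So $L$ slots solve disjointness with $O((L+1)\log N)$ bits, whereas $\Omega(N)$ bits are needed [19]. ∎

Next we show that more feedback, such as carrier sensing, destroys the guarantee. The proof adapts the classical impossibility of computing AND privately [12].

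**Proposition 5.2.** Suppose the coalition sees, without pulling, the set of arms pulled by honest agents. If $h\le N/2$ and $b\ge2$, no protocol is both $\frac1{20}$-secure and correct with probability $\frac{19}{20}$ when nobody deviates.

*Proof.* Let $\varepsilon=1/20$. Split the agents into two groups of size at least $h$, with agent 1 in the first and agent 2 in the second. For bits $x,y$, set
$$X_{1,1}=X_{2,2}=1,\qquad X_{1,2}=2x,\qquad X_{2,1}=2y,\qquad X_{n,n}=2\ \ (n\ge3),$$
and let all other entries be $0$. The unique optimum is the identity, unless $x=y=1$, when it swaps agents 1 and 2.

Append a slot in which all agents play their outputs. Let $P_{xy}$ be the law of the sequence of sets pulled by the two groups. Either group, as a coalition, sees this sequence. It is the transcript of a two-party protocol, so $P_{00}P_{11}=P_{01}P_{10}$ pointwise. The final slot distinguishes $00$ from $11$, and hence
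$$1-\operatorname{TV}(P_{01},P_{10})\le\sum\sqrt{P_{01}P_{10}}=\sum\sqrt{P_{00}P_{11}}\le2\sqrt\varepsilon.\tag{3}$$

Consider the simulator for the first group when it follows the protocol with $x=0$. Fix the rows it submits, and let $A_y$ be the optimal set for each $y$. Suppose $\pi\in A_1$ avoids the pair $(2,1)$. Then the two optimal values agree, so $\pi\in A_0\subseteq A_1$. By the definition of $\Phi$, the probability of $\pi$ under $y=0$ is at least $0.99$ times its probability under $y=1$.

Under $y=1$, the mediator's permutation avoids $(2,1)$ with probability at least $1-2\varepsilon$, by correctness and security. So the two simulated experiments are within $0.01+2\varepsilon$, and $\operatorname{TV}(P_{00},P_{01})\le0.01+4\varepsilon$. The same bound holds for $P_{10}$. Now (3) gives $0.98-8\varepsilon\le2\sqrt\varepsilon$, which is false. ∎

## 6 Conclusion

Collision feedback is enough to replace a trusted mediator in max–min fair learning, apart from the cheaters' ability to deny service. When a constant fraction of the agents is honest, this security costs only a polylogarithmic factor over the fastest possible protocol without privacy. Lemma 3.6 applies to any parallel program with $N$ processors and near-linear time, so the method is not specific to the max–min objective.

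Two questions remain open. The first is whether $\widetilde O(N)$ slots suffice against every coalition of up to $N-1$ agents. The second is whether an honest majority can also guarantee that the computation finishes when each cheater can jam only one arm per slot.

## Appendix A. The auction with local prices can take exponential time

In Algorithm 6 of [22], the agents take turns in a uniformly random cyclic order. On its turn, an unassigned agent takes the acceptable arm that is cheapest under its own prices. The displaced agent raises its own price of that arm by one. Lemma 3.6 of [22] states that a perfect matching, if one exists, is reached within $N^2(N-1)$ slots. Ties are left unspecified there. We break them toward the lowest index, so each agent cycles through its acceptable arms in increasing order.

**Proposition A.1.** For $N=2k+1$, there is a graph with a perfect matching on which this auction needs at least $2^{k/2}$ slots with probability at least $1-2^{-\lfloor k/2\rfloor}$.

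*Proof.* Order the arms $a_1<b_1<a_2<\dots<b_k<a_{k+1}$. Agent $w_0$ accepts only $a_1$. For $1\le i\le k$, agent $v_i$ accepts $a_i,b_i$, and agent $w_i$ accepts $a_i,b_i,a_{i+1}$. The unique perfect matching gives every agent its last arm.

Suppose the auction reaches this matching. Each agent has then bid equally often on all its arms. Call this number $x_i$ for $w_i$ and $y_i$ for $v_i$. Bids on $b_i$ alternate between $v_i$ and $w_i$, and end with $v_i$. So $y_i=x_i+\xi_i$, where $\xi_i$ indicates that $v_i$ bids on $b_i$ first.

Consider a bid on $a_i$ by $v_i$ or $w_i$, other than that agent's first. By then both $a_i$ and $b_i$ are occupied. The other agent of the pair holds $b_i$, so the bid displaces $w_{i-1}$. Since $w_{i-1}$ is displaced from $a_i$ exactly $x_{i-1}-1$ times,
$$x_{i-1}-1\ge(x_i-1)+(y_i-1)=2(x_i-1)+\xi_i.$$
Therefore $x_0>\sum_i2^{i-1}\xi_i$.

Let $i\ge2$, and suppose $v_i$ has an earlier turn than $w_i$. In the first $N$ slots, $w_i$ displaces $v_i$ from $a_i$. Agent $w_{i-1}$ cannot bid on $a_i$ within the first $2N$ slots, because that would be its third bid. So $v_i$ reaches $b_i$ first, and $\xi_i=1$.

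These ordering events are independent and have probability $\frac12$ each. With the stated probability, one of them occurs for some $i>\lceil k/2\rceil$. Then $x_0\ge2^{k/2}$. ∎

For large $N$, the truncated auction therefore reports this feasible graph as infeasible with high probability. The example does not apply to auctions with common prices.
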